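# Optimal data selection for the extreme-event statistics of reduced-order dynamical systems with Gaussian process regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how to select data when a reduced-order model is a dynamical system and the goal is the logarithm of its stationary probability density function (pdf) on a bounded region. We consider maps in dimension $n\ge2$, driven by additive Gaussian noise of amplitude $\epsilon$. For Borel maps with values in a fixed bounded set, a uniform model error $\delta$ changes the log-pdf by at most $C\epsilon^{-n-1}\delta$. No smoothness, reversibility or mixing rate is assumed, and the power of $\epsilon$ is sharp. The bound comes with a weight that extends output-weighted sampling to dynamics.

Suppose the map is a known Borel part plus a correction in the unit ball of the native space of a Matérn kernel of smoothness $\nu$, and that it is evaluated exactly at $N$ chosen states. For small $\epsilon$ and $N\ge C\epsilon^{-n(n+1)/\nu}$, the minimax error of deterministic adaptive methods, for the least favorable known part, has order $\epsilon^{-n-1}N^{-\nu/n-1/2}$. A grid followed by one weighted batch attains it. For $N\le e^{c/\epsilon^2}$, designs that ignore the system have worst-case error at least $c\epsilon^{-2}N^{-\nu/n}$, and data from a trajectory can leave an error of order $\epsilon^{-2}$. The stability bound also holds for diffusions on the torus with bounded Lipschitz drift, where it is sharp up to a logarithmic factor.

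**Keywords**: Optimal experimental design; Reduced-order modeling; Extreme events; Stationary distribution; Active learning

## 1 Introduction

Reduced-order models are often built so that they can be run for much longer than the system they replace. Such runs are used to estimate how often extreme events occur. Each training datapoint costs an experiment or a run of the full model, so one needs to know where to collect data and how much is enough.

For a static input–output map, this question has led to output-weighted sampling. Mohamad and Sapsis [13] measured the error through the logarithm of the output pdf. The related acquisition functions weight the predictive variance of Gaussian process regression (GPR) by the ratio of the input pdf to the output pdf [4, 9]. Sapsis and Blanchard [17] proposed to justify this weight by minimizing the worst log-pdf error over the native space of the kernel. They left for future work the case in which the reduced-order model is itself a dynamical system.

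That case has a new difficulty, because the model error acts at every time step. With noise of amplitude $\epsilon$, a system may need a time $e^{c/\epsilon^2}$ to equilibrate, and the events of interest may have probability $e^{-c/\epsilon^2}$. General perturbation bounds and linear response theory rely on ergodicity constants or functional inequalities [3, 7, 10, 16, 22]. These constants can be exponentially large, which leaves open whether any moderate amount of data suffices. For finite Markov chains, relative error bounds that involve no mixing time are due to O'Cinneide [15] and to Thiede, Van Koten and Weare [19]. They are the closest precedents for our stability estimate. They depend on the number of states and do not apply directly to a continuum.

In this work we solve the data selection problem for such systems in the regime of small predictive variance. We first show that the log-pdf of every bounded noisy map has condition number at most $C\epsilon^{-n-1}$, and that this order is attained. The proof applies the Markov chain tree formula, familiar in small-noise theory [8], to a regeneration structure in the sense of Nummelin [14]. Its main step is a lower bound, valid for arbitrary dynamics, on the probability of forming a tree. From this we derive a selection criterion and prove that it is minimax optimal, up to constants, for Matérn kernels. We close with three explicit systems that supply the lower bounds.

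## 2 Problem setup

We consider the system
$$x_{t+1}=y(x_t)+\epsilon\,\xi_{t+1},\tag{2.1}$$
where $y:\mathbb R^n\to\mathbb R^n$ is bounded and Borel, $n\ge2$, $0<\epsilon\le1/2$, and the $\xi_t$ are independent standard Gaussian vectors. Let $\varphi$ be the density of $\epsilon\xi_t$. By Doeblin's theorem there is a unique stationary pdf $p_y$, and we use the version that satisfies $p_y(z)=\int p_y(x)\varphi(z-y(x))\,dx$ everywhere. Following [13, 17], we measure errors on $\Omega=[-1,1]^n$ by
$$\mathbb D(p_1,p_2)=\int_\Omega|\log p_1(z)-\log p_2(z)|\,dz .$$

The map to be learned has the form
$$y_f=m+1_\Omega f .$$
Here $m:\mathbb R^n\to\Omega$ is a known Borel map, representing the available governing equations, and $f$ is an unknown correction. An experiment returns the exact value of $f$ at a chosen point of $\Omega$.

Positive constants $c,C$ may change from line to line. They depend only on $n$, the kernel, and the fixed sets and bounds named in each statement. They never depend on $\epsilon$, $N$ or the particular map. We write $\mathbf e$ for the first coordinate vector and $x^{(i)}$ for the coordinates of $x$.

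### 2.1 Review of Gaussian process regression

Let $k$ be a continuous, strictly positive-definite kernel with $k(x,x)\le1$ and native space $\mathcal H_k$. We assume $\|f\|^2:=\sum_{l=1}^n\|f^{(l)}\|_{\mathcal H_k}^2\le1$, so that $y_f$ takes values in $[-2,2]^n$.

Given a dataset $\mathcal D$ with inputs $X$, GPR in each component gives a mean $\bar f$, a covariance $\bar k$ and a variance $\bar\sigma^2(x)=\bar k(x,x)$. We put $\bar\sigma_*=\max_\Omega\bar\sigma$. The functions in $\mathcal H_k$ that vanish on $X$ form the native space of $\bar k$, and $f-\bar f$ is the orthogonal projection of $f$ onto them [20]. Hence
$$\|f\|^2=\|\bar f\|^2+\|f-\bar f\|^2,\qquad |f-\bar f|\le\bar\sigma .\tag{2.2}$$

For the Matérn kernel of smoothness $\nu>0$, the space $\mathcal H_k$ is the Sobolev space $H^{\nu+n/2}(\mathbb R^n)$ with an equivalent norm. On a regular grid of $N$ points in $\Omega$ we have [20, 21]
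$$\bar\sigma_*\le CN^{-\nu/n}\quad\text{(Matérn)},\qquad \bar\sigma_*\le Ce^{-cN^{1/n}}\quad\text{(squared-exponential)}.\tag{2.3}$$

### 2.2 Optimality condition for data selection

In analogy with [17], we assign to a dataset the worst error that it leaves possible:
$$Q(\mathcal D)=\sup\{\mathbb D(p_{y_f},p_{y_{\bar f}}):\ \|f\|\le1,\ f\text{ agrees with }\mathcal D\}.$$

We compare with all deterministic adaptive methods. Such a *method* knows $m$, $k$ and $\epsilon$. It selects $N$ inputs one at a time, using the values already observed, and returns a positive function $\hat p$. It need not use GPR. The minimax error is
$$\mathcal E_N(\epsilon)=\sup_m\ \inf_{\text{methods}}\ \sup_{\|f\|\le1}\mathbb D(p_{y_f},\hat p).$$
Only evaluations of $f$ are counted as cost.

## 3 Asymptotically optimal criterion for data selection

We begin with a perturbation result for transition densities, which will cover both maps and diffusions.

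**Proposition 3.1.** *Let $E$ be $\mathbb R^n$ or the torus $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. Let $K\subset E$ be a Lipschitz image of $[0,1]^d$ with $d\ge2$, and let $Y:E\to K$ be Borel. Fix $C_0\ge1$, and call a transition density $P$ admissible if*
$$P(x,z)\ge C_0^{-1}\epsilon^{-n}\exp\big(-C_0|z-Y(x)|^2/\epsilon^2\big).$$
*Let $P$ be admissible. Suppose that $z_0\in E$ and a Borel function $\psi\ge0$ satisfy, for all $x$,*
$$\int e^{\psi(x,z)}P(x,z)\,dz\le C_0,\qquad |\log P(x,z_0)|+\psi(x,z_0)\le C_0\epsilon^{-2}.\tag{3.1}$$
*Then there is a measure $\omega$ on $E\times E$ with $\int\psi\,d\omega\le C\epsilon^{-d}$ and the following property. If $P_1,P_2$ are admissible and $|\log(P_i/P)|\le c\epsilon^d\psi$, their stationary densities satisfy*
$$|\log p_1(z_0)-\log p_2(z_0)|\le\int|\log(P_1/P_2)|\,d\omega .$$

**Proof:** *Step 1: splitting.* Let $z_1,\dots,z_M$ be a maximal $\epsilon$-separated subset of $K$, so that $M\le C\epsilon^{-d}$. Let $j(x)$ be the index of a point nearest to $Y(x)$. Let $\mu_i$ be the uniform density on the ball of radius $\epsilon/2$ about $z_i$. For $l\ne i$ put
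$$A_{il}=c_1\exp(-2C_0|z_i-z_l|^2/\epsilon^2).$$
By separation, we can fix $c_1\le1$ so that these entries sum to at most $1/2$ in each row. Choose $A_{ii}\ge1/2$ to make $A$ stochastic.

The balls are disjoint, and on the $l$-th ball $|z-Y(x)|\le|z_l-z_{j(x)}|+3\epsilon/2$. Hence there is a constant $a\in(0,1/2]$ such that every admissible density is at least $2a\sum_lA_{j(x)l}\mu_l(z)$. The residual
$$R(x,z)=P(x,z)-a\sum_lA_{j(x)l}\mu_l(z)$$
therefore has mass $1-a$ and satisfies $P/2\le R\le P$.

*Step 2: the tree formula.* An *excursion from $i$* starts with law $\mu_i$. At each state $x$ it stops with probability $a$, and otherwise makes a *move* $(x,z)$ according to $R(x,\cdot)/(1-a)$. Its last state $\hat x_i$ has density $\rho_i=a\sum_{t\ge0}\mu_iR^t$. After it stops, draw a label $F(i)$ from row $j(\hat x_i)$ of $A$.

Let $p$ be the stationary density of $P$, and put $q_l=\int p(x)A_{j(x)l}\,dx$. Iterating $p=pR+a\sum_lq_l\mu_l$ gives $p=\sum_lq_l\rho_l$. It follows that $q$ is stationary for the matrix with entries $\mathbb P(F(i)=l)$.

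Run one excursion from each $i$, independently. Let $T_r$ be the event that the arrows $i\to F(i)$, $i\ne r$, form a spanning tree directed toward $r$, and put $Z=\sum_r\mathbb P(T_r)$. The Markov chain tree theorem [1] states that $q_r=\mathbb P(T_r)/Z$ whenever $Z>0$. Since $T_r$ is independent of $\hat x_r$,
$$p(z_0)=Z^{-1}\sum_r\mathbb E\big[1_{T_r}P(\hat x_r,z_0)\big].\tag{3.2}$$

*Step 3: a lower bound on $Z$.* Condition on the excursions, and consider the map $F_0(i)=j(\hat x_i)$. Choose one index on each of its cycles.

Composing a Hilbert curve with the parametrization of $K$ gives a curve from $[0,1]$ onto $K$ that is Hölder with exponent $1/d$. List the chosen indices as $r_1,\dots,r_s$, in the order of times $t_1<\dots<t_s$ at which this curve visits their points. As in the space-filling heuristic for short tours [18], Hölder's inequality gives
$$\sum_{i<s}|z_{r_{i+1}}-z_{r_i}|^2\le C\sum_{i<s}(t_{i+1}-t_i)^{2/d}\le CM^{1-2/d}\le C\epsilon^{2-d}.$$

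Let $r_i^-$ be the predecessor of $r_i$ on its cycle. Require $F(r_i^-)=r_{i+1}$ for $i<s$, and $F=F_0$ outside $\{r_1^-,\dots,r_s^-\}$. This opens each cycle and attaches it to the next, producing a tree directed toward $r_s^-$. Its conditional probability is at least $2^{-M}\prod_{i<s}A_{r_ir_{i+1}}$. Consequently
$$Z\ge\exp(-C\epsilon^{-d}).\tag{3.3}$$
The same argument, and hence (3.2), applies to every admissible density.

*Step 4: moments.* Define two probability laws on pairs consisting of an outcome of Step 2 and a root $r$. The law $\mathbb P_1$ has weight proportional to $1_{T_r}$. The law $\mathbb P_0$ has weight proportional to $1_{T_r}P(\hat x_r,z_0)$, and under it we count $(\hat x_r,z_0)$ as one extra move. Put $\Sigma=2\sum_{\rm moves}\psi$.

With $\lambda=a/(4C_0)$, convexity and (3.1) give
$$\int e^{2\lambda\psi(x,z)}R(x,z)\,dz\le1-a+2\lambda C_0=1-a/2 .$$
Before reweighting, each excursion thus contributes a factor at most $a\sum_t(1-a/2)^t=2$ to $\mathbb Ee^{\lambda\Sigma}$. Using (3.1), (3.3) and $d\ge2$, we obtain
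$$\mathbb E_*e^{\lambda\Sigma}\le M2^MZ^{-1}e^{C\epsilon^{-2}}\le e^{C\epsilon^{-d}},\qquad *\in\{0,1\}.$$
By Jensen's inequality, we can fix $\theta=c\epsilon^d$ so that
$$\mathbb E_*e^{2\theta\Sigma}\le3/2,\qquad\text{and hence}\qquad \mathbb E_*[\Sigma e^{\theta\Sigma}]\le2/\theta .\tag{3.4}$$

*Step 5: comparison.* For a real or complex function $u$ with $|u|\le\theta\psi$, put
$$L_u=\prod_{\rm moves}\big(1+(e^u-1)P/R\big),$$
where the factor for the extra move is taken to be $e^u$. Each factor differs from $1$ by at most $2(e^{\theta\psi}-1)\le e^{2\theta\psi}-1$. Therefore $|L_u-1|\le e^{\theta\Sigma}-1$, and
$$|\mathbb E_*L_u-1|\le1/2 .\tag{3.5}$$

If $P_i=e^{u_i}P$ is admissible, its residual is $R+(e^{u_i}-1)P$. Applying (3.2) to $P_i$ and to $P$ gives
$$p_i(z_0)/p(z_0)=\mathbb E_0L_{u_i}/\mathbb E_1L_{u_i}.\tag{3.6}$$
Changing one factor at a time shows that $|L_{u_1}-L_{u_2}|\le2e^{\theta\Sigma}\sum_{\rm moves}|u_1-u_2|$. The logarithm is $2$-Lipschitz on $[1/2,\infty)$, so the claim holds with
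$$\omega=4(\mathbb E_0+\mathbb E_1)\Big[e^{\theta\Sigma}\sum_{\text{moves }(x,z)}\delta_{(x,z)}\Big].\tag{3.7}$$
Finally, $\int\psi\,d\omega\le8/\theta$ by (3.4). $\blacksquare$

We now return to (2.1). Let $p^{(t)}(\cdot\,|v)$ be the density of $x_t$ when $x_1=v+\epsilon\xi_1$, and define
$$G(v,z)=\sum_{t\ge1}\big[p^{(t)}(z|v)-p_y(z)\big],\qquad J_z(x)=\frac{p_y(x)}{p_y(z)}\,(\nabla_vG)(y(x),z).$$
The first factor of $J_z$ is the ratio of the input pdf to the output pdf, as in the static criteria. The second accumulates the effect of one error over all later times. The series may converge exponentially slowly, and $p_y(z)$ may be exponentially small. Our main theorem shows that $J_z$ nevertheless has polynomial size.

**Theorem 3.2.** *Let $K\subset\mathbb R^n$ be a Lipschitz image of $[0,1]^d$ with $2\le d\le n$, and put $\kappa=\epsilon^{-d-1}$. For every Borel map $y:\mathbb R^n\to K$ and every $z\in\Omega$, there is a function $w_z\ge|J_z|$ with $\int w_z\le C\kappa$ and the following properties. For all Borel $g,g'$ with $\|g\|_\infty,\|g'\|_\infty\le c/\kappa$,*
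$$|\log p_{y+g}(z)-\log p_{y+g'}(z)|\le\int w_z\,|g-g'|\,dx,\tag{3.8}$$
$$\Big|\log p_{y+g}(z)-\log p_y(z)-\int J_z\cdot g\,dx\Big|\le C\kappa^2\|g\|_\infty^2 .\tag{3.9}$$
*Moreover, any two Borel maps $y,y'$ with values in a fixed cube satisfy*
$$\sup_\Omega|\log p_y-\log p_{y'}|\le C\epsilon^{-n-1}\|y-y'\|_\infty .\tag{3.10}$$

**Proof:** Write $P_g(x,z')=\varphi(z'-y(x)-g(x))$. Apply Proposition 3.1 with $P=P_0$, $Y=y$, $z_0=z$ and $\psi(x,z')=1+|z'-y(x)|/\epsilon$. Condition (3.1) holds because $K$ and $\Omega$ are bounded. For $\|g\|_\infty,\|g'\|_\infty\le\epsilon$, the perturbed densities are admissible and
$$|\log(P_g/P_{g'})|=\epsilon^{-2}\big|(g-g')\cdot\big(z'-y-\tfrac12(g+g')\big)\big|\le\epsilon^{-1}\psi\,|g-g'| .$$
This gives (3.8), with $w_z$ the density of the first marginal of $\epsilon^{-1}\psi\,\omega$. The density exists because every state of an excursion has one, and (3.7) depends measurably on $z$. To obtain (3.10), take $d=n$ and divide the segment from $y$ to $y'$ into short pieces.

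Next, iterate $p_{y+g}-p_y=(p_{y+g}-p_y)P+p_{y+g}(P_g-P)$ and use Doeblin's theorem. This gives
$$p_{y+g}(z)-p_y(z)=\int p_{y+g}(x)\big[G(y(x)+g(x),z)-G(y(x),z)\big]dx .$$
At fixed $\epsilon$, the function $G(\cdot,z)$ has bounded derivatives, since it is a Gaussian plus the Gaussian convolution of a bounded function. Also $p_{y+g}\to p_y$ in $L^1$ as $\|g\|_\infty\to0$. Hence the derivative of $\zeta\mapsto\log p_{y+\zeta g}(z)$ at zero is $\int J_z\cdot g$. Comparison with (3.8) shows that $|J_z|\le w_z$ almost everywhere.

Finally, for complex $\zeta$ put $u_\zeta=\epsilon^{-2}\big(\zeta g\cdot(z'-y)-\zeta^2|g|^2/2\big)$. Then $|u_\zeta|\le\theta\psi$ on the disc $|\zeta|\le\epsilon\theta/\|g\|_\infty$. By (3.5) and (3.6), the function $\log p_{y+\zeta g}(z)-\log p_y(z)$ extends holomorphically to this disc, with modulus at most $2$. For $c$ small the radius is at least $2$, and Cauchy's estimates give (3.9). $\blacksquare$

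When the values of $y$ lie on a reduced manifold, the exponent in (3.8) and (3.9) is set by the dimension $d$ of that manifold.

For data selection we take $K=[-2,2]^n$, $\kappa=\epsilon^{-n-1}$ and $y=y_{\bar f}$. Define
$$W(x)=\int_\Omega w_z(x)\,dz,\qquad W_0(x)=\int_\Omega|J_z(x)|\,dz .$$
Both weights are determined by the surrogate alone. They satisfy $W_0\le W$ and $\int W\le C\kappa$.

**Corollary 3.3.** *If $\bar\sigma_*\le c/\kappa$, then $Q(\mathcal D)\le\int_\Omega W\bar\sigma\,dx$. Moreover, with $J^\phi=\int_\Omega\phi(z)J_z\,dz$,*
$$Q(\mathcal D)=\sqrt{1-\|\bar f\|^2}\ \sup_{|\phi|\le1}\Big[\iint_{\Omega\times\Omega}J^\phi(x)\cdot J^\phi(x')\,\bar k(x,x')\,dx\,dx'\Big]^{1/2}+O(\kappa^2\bar\sigma_*^2).$$

**Proof:** The first claim follows from (2.2) and (3.8). For the second, use (3.9) and write the $L^1$ norm in $z$ as a supremum over $\phi$. By (2.2), $f-\bar f$ ranges over the ball of radius $\sqrt{1-\|\bar f\|^2}$ in the native space of $\bar k$. The square root of the double integral is the norm of the functional $g\mapsto\int_\Omega J^\phi\cdot g$ on that space. $\blacksquare$

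### 3.1 The case of extreme-event waiting times

Since Theorem 3.2 requires no continuity, it also controls waiting times. For $S\subset\Omega$, let $\tau_S=\min\{t\ge1:x_t\in S\}$.

**Theorem 3.4.** *Let $y,y'$ be Borel maps with values in a fixed cube. For every initial state $x_0$ and every Borel set $S\subset\Omega$ of positive volume,*
$$|\log\mathbb E^y_{x_0}\tau_S-\log\mathbb E^{y'}_{x_0}\tau_S|\le C\epsilon^{-n-1}\|y-y'\|_\infty .$$

**Proof:** Let $y^S$ equal $y(x_0)$ on $S$ and $y$ elsewhere. The modified system restarts whenever it enters $S$. Kac's formula gives $\mathbb E^y_{x_0}\tau_S=1/\int_Sp_{y^S}$, and likewise for $y'$. Now apply (3.10) to the two modified maps. $\blacksquare$

For the squared-exponential kernel, (2.3) shows that $O(\log^n(\kappa/\eta))$ grid points give relative accuracy $\eta\le1/2$ for the pdf on $\Omega$ and for all these mean waiting times. This holds even when the waiting times are exponentially long.

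### 3.2 Convergence of the weighted sampling scheme

Corollary 3.3 suggests drawing new inputs from the density proportional to $W\bar\sigma$. The next result shows that this improves the bound by a factor $N^{-1/2}$ for every kernel. Such gains from weighted sampling are known in function approximation [11]. Here they apply because (3.8) uses one weight for all maps near the surrogate.

**Theorem 3.5.** *Suppose that $\mathcal D$ satisfies $\bar\sigma_*\le c/\kappa$. Draw $N$ further inputs independently from the density on $\Omega$ proportional to $W\bar\sigma$, and let $\bar f'$ be the updated GPR mean. Then*
$$\mathbb E\sup_f\mathbb D(p_{y_f},p_{y_{\bar f'}})\le\frac C{\sqrt N}\int_\Omega W\bar\sigma\,dx\le\frac{C\kappa\bar\sigma_*}{\sqrt N},$$
*where the supremum is over all $f$ with $\|f\|\le1$ that agree with $\mathcal D$. If $W_0$ is used in place of $W$, the same bound holds with an additional term $C\kappa^2\bar\sigma_*^2$.*

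**Proof:** Put $I=\int_\Omega W\bar\sigma$, which we may assume positive. Let $\rho=W\bar\sigma/I$, and denote the new inputs by $h_1,\dots,h_N$. Both $f$ and $\bar f'$ lie within $\bar\sigma$ of $\bar f$. By (3.8), the error is at most $\int_\Omega W|g|$, where $g=f-\bar f'$. This function has norm at most one and vanishes on $X$ and at every $h_i$.

Where $\bar\sigma>0$, the vector $v(x)=\bar k(x,\cdot)/\bar\sigma(x)$ has unit norm, and $g^{(l)}(x)=\bar\sigma(x)\langle g^{(l)},v(x)\rangle$. Define
$$\Gamma=\sup_{\|u\|_{\mathcal H_k}\le1}\Big[\int|\langle u,v(x)\rangle|\,\rho(x)\,dx-\frac1N\sum_i|\langle u,v(h_i)\rangle|\Big].$$
The empirical term vanishes for each component of $g$, so $\int_\Omega W|g|\le nI\Gamma$. Symmetrization and the contraction principle [12, Theorem 4.12] give, with independent random signs $s_i$,
$$\mathbb E\Gamma\le4\,\mathbb E\Big\|\frac1N\sum_is_iv(h_i)\Big\|_{\mathcal H_k}\le\frac4{\sqrt N}.$$
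For $W_0$, apply (3.9) to both $f-\bar f$ and $\bar f'-\bar f$, subtract, and repeat the argument. $\blacksquare$

For Matérn kernels, no deterministic method does better by more than a constant factor.

**Theorem 3.6.** *Let $k$ be a Matérn kernel of smoothness $\nu>0$. For all sufficiently small $\epsilon$ and all $N\ge C\epsilon^{-n(n+1)/\nu}$,*
$$c\,\epsilon^{-n-1}N^{-\nu/n-1/2}\le\mathcal E_N(\epsilon)\le C\,\epsilon^{-n-1}N^{-\nu/n-1/2}.$$
*The upper bound is attained by a grid followed by one weighted batch. For small $\epsilon$ and every $N\ge1$, we also have $\mathcal E_N(\epsilon)\ge c\min\{1,\epsilon^{-n-1}N^{-\nu/n-1/2}\}$.*

**Proof:** Use up to half of the budget on a grid. By (2.3), $\bar\sigma_*\le CN^{-\nu/n}\le c/\kappa$. Apply Theorem 3.5 with the other half. Choosing a batch for which $\Gamma\le\mathbb E\Gamma$ makes the method deterministic and proves the upper bound.

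For the lower bound, take the map $m$ and the constant $\beta$ of Proposition 4.1 below. Run any method on $f=0$ and record its $N$ inputs. Take a smooth nonnegative partition of unity, formed by translates of one bump supported on cubes of side $2\ell$ centered on $\ell\mathbb Z^n$. Let $\zeta$ be the sum of those bumps whose cubes meet $\Omega$ and contain no input.

Then $\zeta$ vanishes at the inputs, and $\zeta=1$ on $\Omega$ outside a set of volume at most $6^nN\ell^n$. This volume is at most $\beta$ for $\ell=cN^{-1/n}$. We have $\|\zeta\|_{H^s}\le C_s\ell^{-s}$ for integers $s\ge0$, and by interpolation for $s=\nu+n/2$. Hence
$$f=\alpha\zeta\mathbf e,\qquad \alpha=c\min\{\epsilon^{n+1},N^{-\nu/n-1/2}\},$$
has norm at most one and produces the same data as $f=0$. By Proposition 4.1 the two stationary pdfs are at distance at least $c\kappa\alpha$. The method errs by at least half of this for one of them. $\blacksquare$

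If $\nu>n/2$ and, in addition, $N^{\nu/n-1/2}\ge\kappa$, the extra term in Theorem 3.5 is absorbed. The simpler weight $W_0$ then attains the optimal order as well.

### 3.3 The case of stochastic differential equations

Consider $dx_t=b(x_t)\,dt+\epsilon\,d\xi_t$ on $\mathbb T^n$, where $\xi_t$ is now a Brownian motion. Let $p_b$ denote its stationary pdf, and let $\mathcal B$ be the class of drifts with $\|b\|_\infty+\operatorname{Lip}(b)\le1$.

**Theorem 3.7.** *For all $b,b'\in\mathcal B$,*
$$\|\log p_b-\log p_{b'}\|_\infty\le C\epsilon^{-n-1}\|b-b'\|_\infty .$$

**Proof:** Since $\mathcal B$ is convex, we may assume $0<\delta:=\|b-b'\|_\infty\le c\epsilon^{n+1}$. Let $P,P'$ be the transition densities at time one, and let $Y_t$ be the flow of $b$. All transition densities below are continuous, so inequalities proved almost everywhere hold everywhere.

We first check admissibility with $Y=Y_1$ and $K=\mathbb T^n$; compare [6]. Lift either process to $\mathbb R^n$. Then $\eta_t=(x_t-Y_t(x_0))/\epsilon$ solves $d\eta=\gamma(t,\eta)\,dt+d\xi$, where $\gamma$ is bounded and $|\gamma(t,\eta)|\le1+|\eta|$. By Girsanov's theorem, the density of $\eta_1$ at $v$ is the standard Gaussian density multiplied by
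$$\mathbb E\exp\Big(\int_0^1\gamma\cdot d\eta-\tfrac12\int_0^1|\gamma|^2dt\Big),$$
where $\eta$ is now a Brownian bridge from $0$ to $v$. The bridge has second moment at most $|v|^2+n$. Its drift $(v-\eta_t)/(1-t)$ has second moment at most $|v|^2+n/(1-t)$. The Jensen and Cauchy–Schwarz inequalities therefore bound the factor below by $e^{-C(1+|v|^2)}$. Thus $P$ and $P'$ are admissible.

Put $g=(b'-b)/\delta$. Let $P^\pm$ be the time-one densities for the drifts $b\pm\epsilon g$, and define $\psi$ by
$$e^\psi=e^{3/2}(P^++P^-)/P .$$
Under the drift $b$, let $H=\int_0^1g(x_t)\cdot d\xi_t$, whose quadratic variation $V$ is at most one. With $\vartheta=\delta/\epsilon\le1$, Girsanov's theorem gives
$$P'/P=\mathbb E[e^{\vartheta H-\vartheta^2V/2}\mid x_0,x_1],\qquad \mathbb E[e^{|H|+1}\mid x_0,x_1]\le e^\psi .$$
Hence $\psi\ge0$. Jensen's inequality, applied in each direction, gives $|\log(P'/P)|\le\vartheta\psi$.

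The first condition in (3.1) holds since $\int e^\psi P\,dz=2e^{3/2}$. For the second, rescale space and time by $\epsilon^2$, which gives unit noise and bounded drift. Aronson's Gaussian upper bound [2] then bounds the transition densities at time $\epsilon^2$ by $C\epsilon^{-2n}$. The Chapman–Kolmogorov equation gives the same bound for $P$ and $P^\pm$. Also $P\ge e^{-C/\epsilon^2}$ by admissibility, so (3.1) holds at every $z_0$. Proposition 3.1 now bounds the difference of the log-pdfs by $\vartheta\int\psi\,d\omega\le C\epsilon^{-n-1}\delta$. $\blacksquare$

## 4 Analytical illustration

We examine three systems. The first gives the lower bound used above. The second shows what is lost without weighted selection. The third shows that the large exponent persists for Lipschitz dynamics.

### 4.1 A counter driven by noise

The first system performs an unbiased random walk through about $\epsilon^{-n}$ states. A constant model error biases every step in the same direction.

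**Proposition 4.1.** *There is $\beta>0$ such that, for every sufficiently small $\epsilon$, some piecewise constant map $m:\mathbb R^n\to\Omega$ has the following property. Let the Borel function $\zeta:\mathbb R^n\to[0,1]$ vanish outside $\Omega$, and let it equal one on $\Omega$ except on a set of volume at most $\beta$. Then*
$$\mathbb D(p_{m+\alpha\zeta\mathbf e},p_m)\ge c\epsilon^{-n-1}\alpha\qquad\text{for }0\le\alpha\le c\epsilon^{n+1}.$$
*In particular, the power of $\epsilon$ in (3.10) is sharp.*

**Proof:** We measure lengths in units of $\epsilon$. The noise becomes standard, $\Omega$ becomes $\Omega'=\Omega/\epsilon$, and $\alpha$ becomes $\delta=\alpha/\epsilon$.

*The sites.* Let $L\ge2n$ be a large constant. Let $s$ be the largest integer with $L2^{s+1}\le1/(2\epsilon)$, and put $M=2^{ns}\asymp\epsilon^{-n}$. For $0\le i<M$, distribute the binary digits of $i$ cyclically among $n$ integers $b_1(i),\dots,b_n(i)<2^s$. Define
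$$\chi(b)=\sum_{l\ge0}\lfloor b/2^l\rfloor\le2b,\qquad v_i=L\big(\chi(b_1(i)),\dots,\chi(b_n(i))\big)\in\tfrac12\Omega' .$$

For $i\ne j$, let $l$ be the highest binary position in which some $b_r(i)$ and $b_r(j)$ differ. Then $|i-j|<2^{n(l+1)}$. The first $l+1$ terms of $\chi(b_r(i))$ and $\chi(b_r(j))$ all differ in the same direction, so $|v_i-v_j|\ge L(l+1)$. Thus the sites are $L$-separated and
$$|i-j|\le2^{n|v_i-v_j|/L}.\tag{4.1}$$

*The map.* Let $I(x)$ be the index of a site nearest to $x$, and put
$$u(x)=I(x)+\operatorname{sgn}\big((x-v_{I(x)})^{(1)}\big)\in\{-1,\dots,M\}.$$
Since $|v_{I(x)}-v_i|\le2|x-v_i|$, (4.1) gives
$$|u(x)-i|\le2e^{|x-v_i|}\quad\text{for all }x\text{ and }i.\tag{4.2}$$

Let $U(v)=\mathbb Eu(v+\xi)$. For $|x-v_i|<L/2$ we have $I(x)=i$. Together with (4.2), this shows that
$$U(v)-i-\operatorname{erf}\big((v-v_i)^{(1)}/\sqrt2\big)\to0$$
in $C^1$ on the ball $|v-v_i|\le2$ as $L\to\infty$, uniformly in $i$ and $s$. Fix $L$ so large that $\partial_1U\ge c$ on these balls and $U(v_i^*)=i$ for some $v_i^*=v_i+t_i\mathbf e$ with $|t_i|\le1$.

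Let $i(x)$ be the element of $\{0,\dots,M-1\}$ nearest to $u(x)$, and define $m(x)=v^*_{i(x)}$. Given $x_0$, the increment $\Delta=u(x_1)-i(x_0)$ then satisfies
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2\le C,\qquad\mathbb P(\Delta=1)\ge c .$$

*The stationary law.* Let $P$, $\pi$ and $p$ be the transition kernel, stationary law and pdf for $m$. Fix $0\le j<M$ and put $\phi(t)=(t-j)^+-t^2/(2M)$. Then $|\phi(u(x))-\phi(i(x))|\le1/(2M)$. Hence $F=\phi\circ u$ satisfies
$$PF-F\ge c\,1_{\{i(x)=j\}}-C/M .$$
Since $\pi(PF-F)=0$, we obtain $\pi(i(x)=j)\le C/M$. The sites are separated, so $p\le C/M$ everywhere.

*The response.* Use primes for the perturbed system. By Theorem 3.2, $p'\le Cp$ on $\Omega'$. For small $\epsilon$, either system lands outside $\Omega'$ with probability at most $\beta$ from any state. These bounds show that the set
$$\mathcal G=\{x:\ \zeta(x)=1,\ \beta M\le i(x)\le(1-\beta)M\}$$
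has $\pi'$-probability at least $1-C\beta$, with $C$ independent of $\beta$. Fix $\beta\le1/2$ so that this probability is at least $1/2$.

Now take $\phi(t)=t^2/(2M)-t^3/(3M^2)$ and $F=\phi\circ u$. Then $\phi'(t)=t(M-t)/M^2$ is $O(1/M)$ on the two end intervals, and $|\phi''|\le C/M$ on $[-1,M]$. Taylor's formula and (4.2) give $|PF-F|\le C/M$ and, with $i=i(x)$,
$$P'F(x)-PF(x)=\phi'(i)\big[U(v_i^*+\delta\zeta(x)\mathbf e)-U(v_i^*)\big]+O(\delta/M).$$
The first term is nonnegative everywhere and at least $c\delta$ on $\mathcal G$. Therefore
$$(\pi'-\pi)(F-PF)=\pi'(P'F-PF)\ge c\delta,$$
which implies $\|p'-p\|_1\ge cM\delta$.

The identity $p'-p=(p'-p)P+p'(P'-P)$ bounds the part of this norm outside $\Omega'$ by $\beta\|p'-p\|_1+\delta$. Hence $\int_{\Omega'}|p'-p|\ge cM\delta$. In the original units both pdfs are bounded by $C$ on $\Omega$, so $\mathbb D\ge cM\delta\ge c\epsilon^{-n-1}\alpha$. $\blacksquare$

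### 4.2 Extreme events that pass through a gateway

In the second system, extreme states are reached mainly through a small, rarely visited region.

**Proposition 4.2.** *Let $k$ be a Matérn kernel of smoothness $\nu$, let $\epsilon$ be sufficiently small, and let $1\le N\le e^{c/\epsilon^2}$.*

*(a) Suppose that $N$ inputs are chosen without reference to $m$ or to the observed values, as in uncertainty sampling with a fixed kernel. Then, for some $m$, every estimator using these inputs has worst-case error at least $c\epsilon^{-2}N^{-\nu/n}$.*

*(b) For some $m$, every estimator using the states and the values of $f$ along a trajectory of length $N$ from the origin has error at least $c\epsilon^{-2}$ with probability at least $1/3$, for some $f$ with $\|f\|\le1$.*

**Proof:** Let $B$ be a ball of radius $r$ whose double $2B$ lies in the ball of radius $1/8$ about $-\mathbf e/4$. Let $m=\mathbf e/2$ on $B$ and $m=0$ elsewhere. Let $f=\alpha\chi\mathbf e$, where $0\le\chi\le1$ is a rescaled smooth bump supported in $2B$ and equal to one on $B$. For $\alpha=cr^\nu\le1/10$ we have $\|f\|\le1$.

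Put $\gamma=e^{-1/(128\epsilon^2)}$ and $q=\mathbb P(\epsilon\xi\in B)\ge cr^ne^{-9/(128\epsilon^2)}$. All values of $m$ and $m+f$ are nonnegative multiples of $\mathbf e$. In one step, either system therefore enters $2B$ with probability at most $\gamma$. It enters $B$ with probability at most $q$, with equality when it starts outside $2B$. Both stationary probabilities of $B$ thus lie in $[(1-\gamma)q,q]$.

Suppose that $r\ge e^{-c/\epsilon^2}$ and $z^{(1)}\ge3/4$. Then
$$\varphi(z)\le e^{-1/(4\epsilon^2)}\varphi(z-\mathbf e/2)\le\gamma q\,\varphi(z-\mathbf e/2).$$
It follows that
$$p_m(z)\le(1+\gamma)q\,\varphi(z-\mathbf e/2),\qquad p_{m+f}(z)\ge(1-\gamma)q\,\varphi\big(z-(\tfrac12+\alpha)\mathbf e\big).$$
The logarithm of $p_{m+f}(z)/p_m(z)$ is at least $\alpha/(5\epsilon^2)-3\gamma$. Hence $\mathbb D(p_{m+f},p_m)\ge cr^\nu\epsilon^{-2}$.

For (a), choose $2B$ free of inputs with $r=cN^{-1/n}$. The two systems then produce identical data. For (b), take $r=1/16$ and drive both systems with the same noise. With probability at least $1-N\gamma\ge2/3$, they avoid $2B$ and produce identical data. In each case the triangle inequality completes the proof. $\blacksquare$

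When both Theorem 3.6 and part (a) apply, weighted selection improves on the worst-case error of every such design by a factor at least $c\epsilon^{n-1}\sqrt N$.

### 4.3 A gear train

The last system is an overdamped train of $n$ gears, with a large ratio at each contact. A very small torque on the fastest gear changes the statistics of the slowest.

**Proposition 4.3.** *For every sufficiently small $\epsilon$, there are smooth drifts $b,b'\in\mathcal B$ with*
$$\|b-b'\|_\infty\le C\epsilon^{n+1}\big(\log(1/\epsilon)\big)^{(n-1)/2},\qquad\|\log p_b-\log p_{b'}\|_\infty\ge1/2 .$$

**Proof:** Let $\beta=C_1\log(1/\epsilon)$ with $C_1$ large, and let $q=\lfloor c/(\epsilon\sqrt\beta)\rfloor$. For $i<n$ put $\Theta_i=qx^{(i)}-x^{(i+1)}$. Then $(x^{(1)},\Theta)$ are volume-preserving coordinates on $\mathbb T^n$. The level sets of $\Theta$ are closed lines with direction $v=(1,q,\dots,q^{n-1})$. Define
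$$V=\beta\sum_{i<n}(1-\cos2\pi\Theta_i),\qquad g=2\pi\cos(2\pi x^{(1)})\frac v{|v|^2},\qquad b=-\frac{\epsilon^2}2\nabla V,\qquad b'=b+\frac{\epsilon^2}2g .$$
For $c$ small, both drifts lie in $\mathcal B$. Also $\|b-b'\|_\infty\le\pi\epsilon^2q^{1-n}$, which is the required bound. We have $p_b\propto e^{-V}$, so the tube $\mathcal T=\{|\Theta|_\infty\le1/8\}$ has probability at least $1-Ce^{-c\beta}$.

We next approximate $g$ by a gradient. The vectors $\nabla\Theta_i$ span $v^\perp$, and their matrix has smallest singular value at least $q-1$. Hence
$$\mathbf e=v/|v|^2+\sum_ia_i\nabla\Theta_i,\qquad|a|\le1/(q-1).$$
Represent $\Theta$ in $(-1/2,1/2)^{n-1}$, and put
$$S=\chi(\Theta)\sin2\pi\big(x^{(1)}-a\cdot\Theta\big),$$
where $0\le\chi\le1$ is smooth, equals one on $\mathcal T$, and vanishes for $|\Theta|_\infty\ge1/4$. Then $|\nabla S-g|\le C/(q|v|)$ on $\mathcal T$, and $|\nabla S-g|\le Cq$ elsewhere. For $C_1$ large, this gives
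$$\int p_b|\nabla S-g|^2\le C(q|v|)^{-2}.$$

The pdf $\tilde p\propto p_be^S$ is stationary for the drift $b+\frac{\epsilon^2}2\nabla S$, and $e^{-2}\le\tilde p/p_b\le e^2$. Put $w=\log(\tilde p/p_{b'})$. Test the stationary equation for $\tilde p$ with $w$, test the one for $p_{b'}$ with $e^w$, and subtract. This gives the standard identity (compare [5])
$$\int\tilde p\,|\nabla w|^2=\int\tilde p\,(\nabla S-g)\cdot\nabla w .$$
By the Cauchy–Schwarz inequality, $\int p_b|v\cdot\nabla w|^2\le Cq^{-2}$.

Since $p_b$ depends only on $\Theta$, there is a closed line in $\mathcal T$ along which $w$ oscillates by at most $C/q$. On that line $S$ oscillates by $2$. Thus $\log(p_{b'}/p_b)=S-w+\text{const}$ oscillates by at least $1$ when $\epsilon$ is small. $\blacksquare$

## 5 Conclusions

We have extended output-weighted data selection to reduced-order models that are dynamical systems. For bounded maps with additive Gaussian noise, the stationary log-pdf on a bounded region has a worst-case condition number of order $\epsilon^{-n-1}$, however slowly the system mixes. The same upper bound holds for the logarithms of mean waiting times. The estimate yields a sampling weight, and for Matérn kernels one batch drawn with this weight after an initial grid attains the minimax error.

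Several questions remain open. The minimax bounds match once $N\ge C\epsilon^{-n(n+1)/\nu}$, and we have not determined the order for smaller budgets. The lower bound concerns deterministic methods and uses a discontinuous known part that depends on $\epsilon$. The gear train shows that bounded Lipschitz constants do not lower the exponent for diffusions, but a single fixed smooth system may be much better conditioned. Noisy evaluations, degenerate forcing and the efficient computation of the weight are not treated here.
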